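# Existence thresholds for multiple precision matrices when only the shared structure is penalized

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiplicative Graphical Lasso (Mglasso) of Bhowal, Paul, Basak and Das (2026) estimates $L$ precision matrices of dimension $p$. It places an $\ell_1$-penalty on their average and a non-convex penalty of weight $\mu$ on their relative variation. Its theory bounds $\mu$ only from above, and we ask when $\mu$ can be sent to zero. The estimate either converges to the solution of a convex problem or diverges at the exact rate $\mu^{-1/2}$, and the $\ell_1$ weight does not affect which happens. For one population, one observation ensures convergence. For well-conditioned Gaussian populations of size $n$, we show that the required $n$ has order $\sqrt p$ when $L=2$ and order $p$ when $L\ge3$. For identity covariances the transitions are sharp, at $n_1n_2=p/2$ and at $\sqrt{n_1}+\sqrt{n_2}+\sqrt{n_3}=\sqrt p$. For large $L$ the critical value of $p-n$ is then $p/\sqrt L$, up to logarithms. We also find the exact three-population boundary for chain and lattice graphs with heterogeneous edge strengths.

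**Keywords:** Precision matrix estimation; Graphical lasso; Schur–Hadamard product; Phase transition; Free probability.

## 1 Introduction

When there are more variables than observations, the sample covariance matrix is singular and the Gaussian likelihood is unbounded. Any constraint or penalty must first of all restore the existence of an estimate.

For one population this issue has a long history. Buhl (1993), Uhler (2012) and Gross and Sullivant (2018) studied the sample size needed when the graph is known. Ravikumar et al. (2011) showed that the graphical lasso exists whenever the sample variances are positive, so one observation is enough. Carter (2025) treated general separable penalties, and Roycraft and Rajaratnam (2023) treated pseudo-likelihoods. In logistic regression, existence has a sharp phase transition (Cover, 1965; Candès and Sur, 2020).

For several populations the issue has been less visible. The penalties of Danaher et al. (2014) and Hara and Washio (2013) control the off-diagonal entries of every precision matrix, so one observation per population again suffices. The Mglasso of Bhowal et al. (2026) is built differently. It writes $\Omega_l=\Theta\odot\Gamma_l$, where $\Theta$ is the average precision matrix, and its $\ell_1$-penalty acts on $\Theta$ alone. A second penalty, of weight $\mu$, acts on the $\Gamma_l$ and is the only source of non-convexity. Their Theorems 3.3 and 3.4 give local convexity and a local error bound for all sufficiently small $\mu>0$.

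This suggests dropping the second penalty. We determine when the remaining convex problem has a solution. The answer changes order between one and two populations, and again between two and three, because divergent directions of different populations can cancel in the average. With identity covariances and $p=9000$, the critical sample size per population is $1$ for $L=1$, about $67$ for $L=2$, and about $1000$ for $L=3$.

Section 2 gives deterministic criteria for existence, and Section 3 gives the thresholds. Section 4 applies them to chain graphs, to the tuning of Mglasso and to quantum state exclusion. Proofs are in the supplementary material.

## 2 The convex part of Mglasso

### 2.1 Problem setup

Let $X_l$ be the $n_l\times p$ data matrix of population $l$, and let $S_l=X_l^TX_l/n_l$. For a tuple $\Omega=(\Omega_1,\dots,\Omega_L)$ of positive definite matrices with average $\Theta$, the Mglasso objective is

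$$
Q_\mu(\Omega)=\sum_{l}\{-\log\det\Omega_l+\operatorname{tr}(S_l\Omega_l)\}+\lambda\sum_{i\ne j}|\Theta_{ij}|+\mu H(\Omega),
\qquad
H(\Omega)=\sum_{l,i,j}\frac{(\Omega_{l,ij}-\Theta_{ij})^2}{\Theta_{ij}^2}.
$$

We set $0/0=0$ and $x/0=\infty$ for $x>0$. This encodes the requirement of Bhowal et al. that $\Theta_{ij}=0$ force every $\Omega_{l,ij}$ to vanish. As in their algorithm and optimality conditions, the $\ell_1$-penalty omits the diagonal.

Let $Q_0$ be the convex function obtained by deleting the last term.

### 2.2 Cancelling families

**Definition.** A *cancelling family* is a tuple of positive semidefinite matrices $\Delta_1,\dots,\Delta_L$ such that $X_l\Delta_l=0$ for every $l$ and $\sum_l\Delta_l$ is a nonzero diagonal matrix.

**Theorem 2.1.** (Dichotomy) *Let $\lambda>0$ and let all sample variances be positive. For every $\mu>0$, $Q_\mu$ has a global minimizer. Let $\hat\Omega^\mu$ be any such minimizer.*

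1. *If there is no cancelling family, then $Q_0$ has a unique minimizer, and $\hat\Omega^\mu$ converges to it as $\mu\downarrow0$.*
2. *If there is a cancelling family, then $\inf Q_0=-\infty$ and $\sum_l\operatorname{tr}\hat\Omega^\mu_l\asymp\mu^{-1/2}$ as $\mu\downarrow0$.*

Let $\mathcal E$ denote the event that case 1 holds. It does not depend on $\lambda$.

### 2.3 Criteria for two and three populations

For a diagonal matrix $D$ and a complex number $z$ with $|z|=1$, define

$$
F(z)=\begin{pmatrix}1&-1&z\\-1&1&-1\\\bar z&-1&1\end{pmatrix},
\qquad
G(D,z)=\big[F_{kl}(z)\,X_kDX_l^T\big]_{k,l=1}^3 .
$$

**Theorem 2.2.** (Schur–Hadamard criteria)

1. *For $L=2$, $\mathcal E$ holds if and only if $S_1\odot S_2$ is strictly copositive, that is, $d^T(S_1\odot S_2)d>0$ for every nonzero $d\in[0,\infty)^p$.*
2. *For $L=3$, a nonzero diagonal $D\succeq0$ is the sum of a cancelling family if and only if $G(D,z)\succeq0$ for all $|z|=1$.*

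Part 2 is a relative of Ando's (1973) characterization of the numerical radius. We give a direct proof.

## 3 Asymptotics

### 3.1 Notations and assumptions

From now on the rows of the $X_l$ are independent, and those of $X_l$ have law $N(0,\Sigma_l^0)$ with $\Omega_l^0=(\Sigma_l^0)^{-1}$. We write $\|\cdot\|$ for the spectral norm and $\mathbf 1$ for the all-ones vector. Limits are taken as $p\to\infty$. The constants $c,C>0$ may change from line to line.

**Assumption 1.** (Bounded eigenvalues) All eigenvalues of all $\Omega_l^0$ lie in $[\kappa,1/\kappa]$ for a fixed $\kappa\in(0,1]$.

**Assumption 2.** (Regular graph structure) The matrices $\Omega_1^0,\Omega_2^0,\Omega_3^0$ commute. There is a fixed probability measure $\nu$ on $[\kappa,1/\kappa]^3$ whose support contains all their joint eigenvalues. For every polynomial $\varphi$,

$$
\frac1p\sum_{j=1}^p\Big|\varphi(\Omega_1^0,\Omega_2^0,\Omega_3^0)_{jj}-\int\varphi\,d\nu\Big|\to0 .
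$$

The last condition extends to continuous $\varphi$ by approximation. Assumption 2 holds for the chain graphs $\Omega_l^0=\operatorname{tridiag}(\rho_l,1,\rho_l)$ with $|\rho_l|<1/2$. There $\nu$ is the law of $(1+2\rho_l\cos\phi)_{l\le3}$, with $\phi$ uniform on $[0,\pi]$. It holds likewise for nearest-neighbour models on growing lattice cubes with one edge strength per population.

### 3.2 Two populations

**Theorem 3.1.** *Let $L=2$.*

1. *If $n_1n_2\ge p$, then $\mathbb P(\mathcal E)=1$.*
2. *Under Assumption 1 there is $c(\kappa)>0$ such that $\mathbb P(\mathcal E)\to0$ whenever $n_1n_2\le c(\kappa)p$.*
3. *If $\Omega_2^0$ is diagonal and $\Omega_1^0$ is arbitrary, then*
$$
\mathbb P(\mathcal E)=2^{1-p}\sum_{k<n_1n_2}\binom{p-1}{k}.
$$
*The same formula holds for arbitrary $\Omega_2^0$ if it is replaced by $(\varepsilon\varepsilon^T)\odot\Omega_2^0$, with $\varepsilon$ uniform on $\{\pm1\}^p$.*

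In part 3 the transition occurs at $n_1n_2=p/2$, in a window of order $\sqrt p$. The sign change preserves the graph and the magnitudes of all edges.

### 3.3 Main result

Let $L=3$. For $r\in(0,1/2]^3$ with $R=r_1+r_2+r_3<1$, put

$$
\psi_l(r)=\frac{r_l(1-2R+2r_l)}{1-R}=2r_l-\frac{r_l(1-2r_l)}{1-R}.
$$

For $u\in(0,\infty)^3$, put $r_l(u,\omega)=1/(2+u_l\omega_l)$. Call $u$ *admissible* if $\sum_l r_l(u,\omega)<1$ for all $\omega\in\operatorname{supp}\nu$. For such $u$, define

$$
N_l(u)=\int\psi_l\big(r(u,\omega)\big)\,d\nu(\omega).
$$

**Theorem 3.2.** (Sharp threshold) *Suppose that Assumption 2 holds and that $n_l/p\to\alpha_l\in(0,1)$ for $l=1,2,3$. Let*

$$
\Psi=\sup_{u\ \mathrm{admissible}}\ \min_l\,\{N_l(u)-\alpha_l\}.
$$

1. *If $\Psi>0$, then $I$ is the sum of a cancelling family with probability tending to one. In particular $\mathbb P(\mathcal E)\to0$.*
2. *If $\Psi<0$, then $\mathbb P(\mathcal E)\to1$.*

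**Corollary 3.3.** *If $\Omega_1^0=\Omega_2^0=\Omega_3^0=I$, then*

$$
\mathbb P(\mathcal E)\to
\begin{cases}0,&\sqrt{\alpha_1}+\sqrt{\alpha_2}+\sqrt{\alpha_3}<1,\\1,&\sqrt{\alpha_1}+\sqrt{\alpha_2}+\sqrt{\alpha_3}>1.\end{cases}
$$

*For equal sample sizes the threshold is $n=p/9$.*

### 3.4 Any number of populations

**Theorem 3.4.**

1. *Let $k_l=\max(p-n_l,0)$. If $\sum_lk_l(k_l+1)\le p(p-1)$, then $\mathbb P(\mathcal E)=1$.*
2. *Suppose that Assumption 1 holds and that three of the populations have $n_l\le\kappa^4p/144$. Then $I$ is the sum of a cancelling family with probability tending to one.*
3. *The conclusion of part 2 also holds if all $\Omega_l^0=I$, all $n_l=n<p$, and $L(1-n/p)^2\ge C\log^3p$ for a large absolute constant $C$.*

Parts 1 and 2 show that the threshold is linear in $p$ for every $L\ge3$. For identity covariances, existence holds when $p-n\le p/\sqrt L-1$ and fails when $p-n\ge Cp(\log p)^{3/2}/\sqrt L$. With many populations, the penalty on $\Theta$ therefore saves only a vanishing fraction of the $p$ observations that unpenalized likelihood needs.

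## 4 Applications

### 4.1 Chain graphs with heterogeneous edge strengths

Take three chain graphs with $\rho_l=\theta\gamma_l$, where the fixed multipliers $\gamma_l$ average to one. Thus $\theta$ and $\gamma_l$ are the edge entries of $\Theta$ and $\Gamma_l$. For equal sample sizes, the critical value of $n/p$ is $\alpha^*=\sup_u\min_lN_l(u)$.

**Corollary 4.1.** *As $\theta\to0$,*

$$
\alpha^*=\frac19-\frac{16}{81}\theta^2+\frac{8}{243}\theta^2\sum_{l=1}^3(\gamma_l-1)^2+o(\theta^2).
$$

Shared dependence lowers the threshold. Heterogeneity raises it, in proportion to the Mglasso penalty per edge.

### 4.2 Tuning of Mglasso

**Corollary 4.2.** *Let $L$ be fixed, and assume the hypotheses of Theorem 3.2(1) or Theorem 3.4(2). If $\mu>0$ and $\mu(1+\lambda p)^2\to0$, then $\max_{l,j}\hat\Omega^\mu_{l,jj}\to\infty$ in probability.*

For $n\asymp p$ and $\lambda\asymp\sqrt{\log p/n}$, the condition reads $\mu=o(1/(p\log p))$. Theorem 3.4 of Bhowal et al. allows such $\mu$, but it concerns a local minimizer. A global version needs a lower bound on $\mu$.

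### 4.3 Quantum state exclusion

A cancelling family with sum $I$ is a measurement whose outcome $l$ rules out the state $S_l/\operatorname{tr}S_l$. States admitting such a measurement are called antidistinguishable. Caves et al. (2002) characterized this property for three pure states. Bandyopadhyay et al. (2014) gave a general semidefinite program, and Johnston et al. (2023) gave a Gram matrix formulation for pure states.

The proof of Theorem 2.2(2) also works over $\mathbb C$. It gives a one-parameter eigenvalue test for three mixed states of any ranks. The proof of Corollary 3.3 locates the sharp threshold $\sum_l\sqrt{n_l}=\sqrt p$ for three states supported on independent uniformly random subspaces of $\mathbb R^p$ of dimensions $n_l$.

## 5 Conclusion

The second penalty of Mglasso can be removed without losing existence exactly when the data admit no cancelling family. We found the order of the required sample size for every $L$, and sharp thresholds for $L=2$ and $L=3$.

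The sharp constant remains open for fixed $L\ge4$, for two correlated populations with fixed edge signs, and for three populations outside Assumption 2. We make no claim that the minimizer of $Q_0$ is consistent when it exists.

## Supplementary material

Standard Gaussian concentration, singular value bounds and the Sauer–Shelah lemma are used as in Vershynin (2018).

### A.1 Proof of theorems

#### Proof of Theorem 2.1

Constants here may depend on the data and on $\lambda$. Put

$$
|\Omega|=\sum_l\operatorname{tr}\Omega_l,\qquad \mathcal T(\Omega)=\sum_l\operatorname{tr}(S_l\Omega_l)+\lambda\sum_{i\ne j}|\Theta_{ij}|.
$$

On positive semidefinite tuples, $\mathcal T$ is nonnegative and homogeneous. It vanishes only at zero and at cancelling families. The diagonal terms of $H$ sum to at most $pL^2$. Let $H^-$ be the sum of the other terms.

When $H<\infty$ we have $|\Omega_{l,ij}|\le|\Theta_{ij}|(1+\sqrt H)$. Also $\sum_jS_{l,jj}\Omega_{l,jj}\le\mathcal T+\sum_{i\ne j}|S_{l,ij}\Omega_{l,ij}|$. Hence

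$$
|\Omega|\le C\,\mathcal T(\Omega)\big(1+\sqrt{H(\Omega)}\big).\tag{1}
$$

Since $Q_\mu\ge-Lp\log|\Omega|+\mathcal T+\mu H$, the sublevel sets of $Q_\mu$ are bounded. They are compact because $H$ is lower semicontinuous and $-\log\det$ diverges at singular matrices. So a minimizer $\hat\Omega$ exists. As $H$ is scale invariant, optimizing over multiples of $\hat\Omega$ gives $\mathcal T(\hat\Omega)=Lp$.

*Part 1.* By compactness, $\mathcal T\ge c|\Omega|$. So the strictly convex function $Q_0$ has compact sublevel sets and a unique minimizer. We have $Q_\mu\ge Q_0$, and $H$ is finite on a dense set. Therefore $Q_0(\hat\Omega^\mu)\to\min Q_0$, which gives the convergence.

*Part 2.* Along $\Omega_l=I+t\Delta_l$, $\mathcal T$ is constant and $Q_0\to-\infty$.

Now let $\mu\le1$, $r=Lp/\lambda$ and $b=2r+1$. Note that $|\hat\Theta_{ij}|\le r$ for $i\ne j$. Compare $\hat\Omega$ with $\Omega_l'=\hat\Omega_l/2+b\mathbf 1\mathbf 1^T$. We have

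$$
H^-(\Omega')\le H^-(\hat\Omega)/4,\qquad \mathcal T(\Omega')\le C,\qquad \log\det\Omega_l'\ge\log\det\hat\Omega_l-p\log2 .
$$

Optimality gives $\mu H(\hat\Omega)\le C$. By (1), $|\hat\Omega|\le C\mu^{-1/2}$.

Next compare with $\Omega_l''=\hat\Omega_l+t\Delta_l+b\mathbf 1\mathbf 1^T$, where $t=\mu^{-1/2}$. Its off-diagonal averages are at least $1$ and its entries are $O(t)$. So $\mathcal T(\Omega'')+\mu H(\Omega'')\le C$. No log-determinant decreases, and the $l$-th increases by at least $\log(1+t\operatorname{tr}\Delta_l/|\hat\Omega|)$. Optimality gives $t\le C|\hat\Omega|$. ∎

#### Proof of Theorem 2.2

We use the block form of an observation of Johnston et al. (2023).

**Lemma A.1.** *A nonzero diagonal $D\succeq0$ is the sum of a cancelling family if and only if $[X_kDX_l^T]_{k,l}=\sum_lG_l$, where each $G_l\succeq0$ vanishes on block row and block column $l$.*

*Part 1.* For $L=2$ the condition of the lemma says that $X_1DX_2^T=0$. For $D=\operatorname{diag}(d)$ we have $\|X_1DX_2^T\|_F^2=n_1n_2\,d^T(S_1\odot S_2)d$.

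*Part 2.* Replacing $X_2$ by $-X_2$ does not change the cancelling families. So we may apply the lemma to $G=G(D,1)$.

If $G=G_1+G_2+G_3$, then $G(D,z)=G_1+U_zG_2U_z^*+G_3\succeq0$, where $U_z=\operatorname{diag}(zI,I,I)$.

Conversely, suppose that all $G(D,z)\succeq0$. Arrange $3m$ blocks on a cycle, with types $1,2,3,1,2,3,\dots$. For equal or adjacent positions of types $k$ and $l$, insert the block $G_{kl}$. Put zero elsewhere. The discrete Fourier transform turns this matrix into $\bigoplus_{z^m=1}G(D,z)$, so it is positive semidefinite.

Delete one position. What remains is positive semidefinite and block tridiagonal. By successive Schur complements, it is a sum of positive semidefinite matrices, each supported on two adjacent positions.

Now add together all block rows of the same type, and likewise the columns. Each summand stays positive semidefinite and misses one type. Their total becomes $mG+O(1)$. The cone of matrices decomposable as in Lemma A.1 is closed, since each $G_l$ is dominated by the sum. Dividing by $m$ and letting $m\to\infty$ shows that $G$ lies in this cone. ∎

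#### Proof of Theorem 3.1

Let $x_{lj}$ be column $j$ of $X_l$. Put $m=n_1n_2$ and $\xi_j=x_{1j}x_{2j}^T\in\mathbb R^m$, so that $X_1DX_2^T=\sum_jd_j\xi_j$. By Theorem 2.2 and Gordan's alternative, $\mathcal E$ holds if and only if some $A$ has $\langle A,\xi_j\rangle>0$ for all $j$.

*Parts 1 and 3.* Rank-one matrices span $\mathbb R^m$, and the data have a density. So any $\min(m,p)$ of the $\xi_j$ are almost surely linearly independent. This proves part 1.

For vectors in such general position, exactly $2\sum_{k<m}\binom{p-1}k$ sign vectors $\varepsilon$ place all $\varepsilon_j\xi_j$ in an open half-space (Wendel, 1962; Cover, 1965). In both cases of part 3, the law of $(\xi_j)$ is invariant under sign changes. The formula follows.

*Part 2.* Assume $m\le p$. Write $X_l=Y_l+\sqrt\kappa Z_l$, where $Z_l$ is standard Gaussian and $Y_l$ is independent of it with rows $N(0,\Sigma_l^0-\kappa I)$. Lower-case letters denote columns.

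With probability tending to one, $\|Y_1\|\le3\sqrt{p/\kappa}$. Fix such a $Y_1$ and a sign vector $\varepsilon$. Then $\|Y_1\operatorname{diag}(\varepsilon)Y_2^T\|_F$ has mean at most $3p/\kappa$, and it is a $3\sqrt p/\kappa$-Lipschitz function of standard Gaussians. It exceeds $9p/\kappa$ with probability at most $e^{-2p}$. A union bound over $\varepsilon$ gives, with probability tending to one,

$$
\sum_j|y_{1j}^TAy_{2j}|\le9p/\kappa\quad\text{whenever }\|A\|_F=1 .
$$

Condition on such $Y_1,Y_2$. The $\xi_j$ are now independent. For each unit $A$, at least $p/2$ indices have $|y_{1j}^TAy_{2j}|\le18/\kappa$. The cross terms in $\langle A,\xi_j\rangle$ change sign when $(z_{1j},z_{2j})$ does. Also $\mathbb P(\|Az_{2j}\|^2\ge1/2)\ge1/12$ by the Paley–Zygmund inequality. For these indices, therefore,

$$
\mathbb P(\langle A,\xi_j\rangle\le0)\ge\tfrac12\,\mathbb P\big(z_{1j}^TAz_{2j}\le-18/\kappa^2\big)\ge q:=\tfrac1{24}\,\mathbb P\big(N(0,1)\le-18\sqrt2/\kappa^2\big).
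$$

We finish with the Vapnik–Chervonenkis double sampling argument. Draw independent copies $\xi_j'$. Suppose some $A$ is positive on all the $\xi_j$. For large $p$, with conditional probability at least $1/2$, it is nonpositive on at least $qp/4$ copies.

Half-spaces induce at most $(2ep/m)^m$ patterns on the $2p$ points. If each pair $(\xi_j,\xi_j')$ is swapped at random, a given pattern produces this configuration with probability at most $2^{-qp/4}$. So the conditional probability of $\mathcal E$ is at most $2(2ep/m)^m2^{-qp/4}$. This tends to zero when $m\le c(\kappa)p$. ∎

#### Proof of Theorem 3.2

*The limiting model.* Write $X_l=Z_l(\Sigma_l^0)^{1/2}$. Let $e_1,e_2,e_3,f_1,f_2,f_3$ be the projections onto the six summands of $\mathbb R^{n_1}\oplus\mathbb R^{n_2}\oplus\mathbb R^{n_3}\oplus(\mathbb R^p)^3$, and put $e=\sum_le_l$. Let $W$ be a GOE matrix on this space with off-diagonal variance $1/p$. We may take $Z_l^T/\sqrt p=f_lWe_l$.

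Let $\mathcal B$ be the algebra of continuous $3\times3$ matrix functions on $\operatorname{supp}\nu$. It acts on $(\mathbb C^p)^3$ by functional calculus in the $\Omega_l^0$. Put $\mathcal D=\operatorname{span}(e_l)\oplus\mathcal B$. By Assumption 2, $p^{-1}\operatorname{tr}$ converges on $\mathcal D$ to the faithful trace

$$
\tau(e_l)=\alpha_l,\qquad \tau(b)=\int\operatorname{tr}b\,d\nu\quad(b\in\mathcal B).
$$

Norms converge too, since all joint eigenvalues lie in $\operatorname{supp}\nu$. We use three known facts.

- **Strong convergence** (Fan et al., 2021; Section 4.2 of the arXiv version). Suppose the traces and norms of all polynomials in a deterministic family converge as above. Then the same holds almost surely after adjoining $W$. The limit of $W$ is a semicircular element $w$, free from the family, in a $C^*$-algebra with faithful trace $\tau$.
- **Fock realization** (Shlyakhtenko, 1999). The joint distribution of $w$ and $\mathcal D$ is realized by $w=a+a^*$, where $a^*ba=\tau(b)1$ for $b\in\mathcal D$. By faithfulness, a polynomial that is positive in this realization is positive in the limit algebra.
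- **Integration by parts** (Mingo and Speicher, 2017, Chapter 8). We have $\tau(wx)=(\tau\otimes\tau)(\partial x)$ for polynomials $x$. Here $\partial$ is the derivation with $\partial w=1\otimes1$ and $\partial\mathcal D=0$. Neumann series extend this to expressions containing inverses of positive invertible polynomials.

Write $\omega=\operatorname{diag}(\omega_1,\omega_2,\omega_3)\in\mathcal B$. The limit of $G(I,z)/p$ is

$$
M_z=y^*B_zy,\qquad y=\sum_lf_lwe_l,\qquad B_z=\omega^{-1/2}F(z)\,\omega^{-1/2}.
$$

**Lemma A.2.** *If $u$ is admissible, then $M_z\succeq\sum_lu_l\{N_l(u)-\alpha_l\}e_l$ for all $|z|=1$.*

**Lemma A.3.** *If $M_{-1}\succeq0$, then $\Psi\ge0$.*

*Part 1.* By Lemma A.2, $M_z\succeq ce$ uniformly in $z$. Strong convergence gives $G(I,z)/p\succeq(c/2)I$ on any fixed finite net of the circle, with probability tending to one. The map $z\mapsto G(I,z)/p$ is Lipschitz with constant $\|X_1\|\|X_3\|/p$, which is at most $9/\kappa$ with probability tending to one. So $G(I,z)\succeq0$ for all $z$, and Theorem 2.2 applies.

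*Part 2.* Here every diagonal $D$ must be excluded, including those that depend on the data. Let $D_j$ be the projection onto coordinate $j$. It suffices to find $Y'\succeq0$ such that

$$
\operatorname{tr}\{Y'G(D_j,-1)\}<0\quad\text{for all }j.\tag{2}
$$

Indeed, by linearity, no nonzero diagonal $D\succeq0$ can then have $G(D,-1)\succeq0$.

By Lemma A.3 and faithfulness, the spectral measure of $M_{-1}$ charges $(-\infty,0)$. So there is a real polynomial $q$ with $\tau\{M_{-1}q(M_{-1})^2\}=-2$. Put

$$
Y=q\big(G(I,-1)/p\big)^2,\qquad \zeta_j=p^{-1}\operatorname{tr}\{YG(D_j,-1)\}.
$$

Then $\zeta_j=P_{jj}$, where $P$ is a fixed noncommutative polynomial in the three matrices $X_l^TX_l/p$. Also $p^{-1}\sum_j\mathbb E\zeta_j\to-2$.

By Wick's formula, $\mathbb EP$ is a fixed finite sum of words in the $\Sigma_l^0$. The coefficients are polynomials in $1/p$, the ratios $n_l/p$ and normalized traces of such words, so they converge. Hence $\|\mathbb EP-\varphi(\Omega_1^0,\Omega_2^0,\Omega_3^0)\|\to0$ for a continuous $\varphi$ with $\int\varphi\,d\nu=-2$. By Assumption 2, the deterministic set $J=\{j:\mathbb E\zeta_j>-1\}$ has size $o(p)$.

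Consider the convex set $\{\max_l\|Z_l\|\le3\sqrt p\}$, whose complement has exponentially small probability. On it, each $\zeta_j$ is bounded in absolute value by a constant $t\ge1$ and is $O(p^{-1/2})$-Lipschitz in the Frobenius norm. Gaussian concentration and a union bound give $\max_j|\zeta_j-\mathbb E\zeta_j|=o_P(1)$.

It remains to repair the coordinates in $J$. For $j\in J$, let $v_j$ stack the $j$-th columns of the three matrices $X_l\Omega_l^0/n_l$. Then

$$
v_j^TG(D_i,-1)v_j=\sigma_{ij}^TF(-1)\sigma_{ij},\qquad \sigma_{ij}=\big((S_l\Omega_l^0)_{ij}\big)_{l\le3}.
$$

For each $i$ and $l$, apply the sample covariance bound to the Gaussian vector $(x_i,(\Omega_l^0x)_J)$, where $x\sim N(0,\Sigma_l^0)$. This vector has dimension $|J|+1$ and bounded covariance. A union bound gives

$$
\max_i\sum_{j\in J}\|\sigma_{ij}-\mathbb I(i=j)\mathbf 1\|^2=O_P\Big(\frac{|J|+\log p}{p}\Big)=o_P(1).
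$$

Put $Y'=Y/p+t\sum_{j\in J}v_jv_j^T$. Since $\mathbf 1^TF(-1)\mathbf 1=-3$, we have uniformly in $i$

$$
\operatorname{tr}\{Y'G(D_i,-1)\}=\zeta_i-3t\,\mathbb I(i\in J)+o_P(1)\le-1+o_P(1).
$$

This proves (2). ∎

#### Proof of Theorem 3.4

*Part 1.* If the sum of a cancelling family is supported on $s$ coordinates, then so is every member. Fix such a set and restrict the $X_l$ to these columns. The case $s=1$ is almost surely impossible.

For $s\ge2$, the ratio $(s-n_l)_+((s-n_l)_++1)/(s(s-1))$ is nondecreasing in $s$. So the hypothesis also holds with $s$ in place of $p$. It remains to exclude a positive definite diagonal sum in dimension $s$.

Fix full-rank $X_l$. Let $\mathcal V$ be the sum over $l$ of the spaces of symmetric matrices with range in $\ker X_l$. Then $\dim\mathcal V\le s(s-1)/2$.

Suppose that $g\in GL_s$ and that the data $(X_lg)_l$ have a cancelling family with sum $D\succ0$. Then $A=gDg^T\in\mathcal V$, and we may rescale so that $\operatorname{tr}A=1$. Thus $g=A^{1/2}OD^{-1/2}$ with $O$ orthogonal. Such $g$ lie in a smooth image of a manifold of dimension at most

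$$
\big(s(s-1)/2-1\big)+s(s-1)/2+s=s^2-1,
$$

so they form a null set. By Fubini's theorem, there is an invertible $g$ for which the corresponding set of data is null. Since $(X_l)\mapsto(X_lg)$ is a linear bijection, the data admitting such a family form a null set.

*Part 2.* Set $\Delta_l=0$ outside the three populations, and let $\epsilon=\kappa^2/12$, so that $n_l\le\epsilon^2p$. With probability tending to one, the singular values of each of the three $X_l$ lie between $(1-2\epsilon)\sqrt{\kappa p}$ and $(1+2\epsilon)\sqrt{p/\kappa}$. Conditioning on $X_k$ also gives $\|X_kX_l^T\|\le3\epsilon(1+2\epsilon)p/\kappa$ for $k\ne l$.

So vectors $v_k,v_l$ in the complexified row spaces satisfy

$$
|v_k^*v_l|\le\frac{3\epsilon(1+2\epsilon)}{\kappa^2(1-2\epsilon)^2}\|v_k\|\|v_l\|\le\tfrac12\|v_k\|\|v_l\|.
$$

The quadratic form of $G(I,z)$ is then at least $\sum_l\|v_l\|^2-\sum_{k<l}\|v_k\|\|v_l\|\ge0$. Theorem 2.2 applies.

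*Part 3.* We adapt the golfing scheme of Gross (2011). Put $k=p-n$ and $\beta=k/p$. Let $P_l$ be the projection onto $\ker X_l$, which is uniformly distributed of rank $k$. Then $\mathbb EP_l=\beta I$.

Fix a traceless symmetric $E$. By orthogonal invariance, $\mathbb E(P_lEP_l)=\chi E$ for a constant $\chi$. Taking the trace of the map $Y\mapsto P_lYP_l$ on symmetric matrices gives $\beta+\chi\{p(p+1)/2-1\}=k(k+1)/2$. So $\chi\ge\beta^2/2$. Concentration on the sphere and a net of size $9^k$ give a constant $C_0\ge1$ with

$$
\mathbb P\big(\|P_lEP_l\|>C_0\sqrt{\beta\log p}\,\|E\|\big)\le p^{-10}.\tag{3}
$$

Since $(P_lEP_l)^2\preceq\|P_lEP_l\|^2P_l$, it follows that $\|\mathbb E(P_lEP_l)^2\|\le C\beta^2\log p\,\|E\|^2$.

Form $T=\lceil3\log_2p\rceil$ disjoint batches of $m=\lceil C_1\beta^{-2}\log^2p\rceil$ populations. Set $\Delta_l=0$ for all other populations. Let $E_0=0$. For $l$ in batch $t=0,\dots,T-1$, put

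$$
\Delta_l=m^{-1}P_l\big(2^{-t}\beta^{-1}I-\chi^{-1}E_t\big)P_l ,
$$

and let $E_{t+1}$ be the traceless part of the sum of all $\Delta_l$ defined so far.

Put $\rho=\sqrt{\beta/\log p}/(2C_0)$. Condition on the earlier batches and suppose that $\|E_t\|\le2^{-t}\rho$. By (3), each $\Delta_l$ in batch $t$ is positive semidefinite with probability at least $1-p^{-10}$. The batch sum has mean $2^{-t}I-E_t$. Moreover,

$$
\|\Delta_l\|\le\frac{C2^{-t}}{m\beta^{3/2}},\qquad\|\mathbb E\Delta_l^2\|\le\frac{C4^{-t}}{m^2\beta}.
$$

By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-p^{-10}$ the batch sum deviates from its mean by at most

$$
C2^{-t}\Big(\sqrt{\frac{\log p}{m\beta}}+\frac{\log p}{m\beta^{3/2}}\Big)\le2^{-t}\rho/4,
$$

provided $C_1$ is large. Then $\|E_{t+1}\|\le2^{-t-1}\rho$. By induction and a union bound, all $\Delta_l\succeq0$ and $\|E_T\|\le p^{-3}$ with probability tending to one.

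Finally, consider $\Phi(Y)=\sum_{l\in\text{batch }0}P_lYP_l$ on symmetric matrices with the Frobenius inner product. It is a sum of independent orthogonal projections, with mean at least $m\beta^2/2$. The matrix Chernoff inequality (Tropp, 2012) gives $\Phi\succeq m\beta^2/4$ with probability tending to one. Since $\beta\ge1/p$, the matrix $Y=\Phi^{-1}(E_T)$ has $\|Y\|\le1/(m\beta)$.

In batch $0$ we have $\Delta_l=P_l/(m\beta)$, so subtracting $P_lYP_l$ there preserves positivity. It makes the total a positive multiple of $I$. ∎

### A.2 Proof of relevant lemmas

#### Proof of Lemma A.1

Let $X$ stack the $X_l$. Given a cancelling family, take $G_l=X\Delta_lX^T$.

Conversely, put $Y=XD^{1/2}$, with pseudoinverse $Y^+$. Each $G_l$ has range inside that of $Y$. Define $A_l=Y^+G_l(Y^+)^T+(I-Y^+Y)/L$. Then $A_l\succeq0$, $\sum_lA_l=I$ and $YA_lY^T=G_l$. The matrices $\Delta_l=D^{1/2}A_lD^{1/2}$ sum to $D$. They satisfy $X_l\Delta_lX_l^T=0$, and hence $X_l\Delta_l=0$. ∎

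#### Proof of Lemma A.2

Put $K_z(u)=\operatorname{diag}(u_l\omega_l)+F(z)$. Then $K_{-1}=\operatorname{diag}(1/r_l)-\mathbf 1\mathbf 1^T$, which is positive definite exactly when $R<1$. In that case the Sherman–Morrison formula gives

$$
(K_{-1}^{-1})_{ll}=r_l+\frac{r_l^2}{1-R},\qquad N_l(u)=1-\int u_l\omega_l\,(K_{-1}^{-1})_{ll}\,d\nu .\tag{4}
$$

The proper principal minors of $K_z$ do not depend on $z$, and $\det K_z=\det K_{-1}+2+2\operatorname{Re}z$. Hence $K_z\succ0$ and $(K_z^{-1})_{ll}\le(K_{-1}^{-1})_{ll}$.

We now complete a square in the Fock realization, as in Lehner (1999). Put

$$
U=\sum_lu_lf_l,\qquad T=U+B_z=\omega^{-1/2}K_z\,\omega^{-1/2}\succ0 .
$$

Write $y=g+h$, with $g=\sum_lf_lae_l$ and $h=\sum_lf_la^*e_l$. Expanding shows that

$$
M_z+h^*Uh=(y-T^{-1}Ug)^*\,T\,(y-T^{-1}Ug)+g^*(U-UT^{-1}U)g .
$$

For $b\in\mathcal B$ we have $g^*bg=\sum_l\tau(f_lb)e_l$. By (4), the last term is therefore at least $\sum_lu_lN_l(u)e_l$. Also $\|f_la^*e_l\|^2=\|f_la^*e_laf_l\|=\alpha_l$, so $h^*Uh\preceq\sum_lu_l\alpha_le_l$. ∎

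#### Proof of Lemma A.3

For $\eta\in(0,1/2)$, put $B=B_{-1}+\eta\,\omega^{-1}$ and $M=y^*By$. By hypothesis and the Marchenko–Pastur law,

$$
M\succeq\eta\kappa\,y^*y\succeq\eta\kappa\min_l(1-\sqrt{\alpha_l})^2e .
$$

So $M$ has an inverse $\Lambda$ in the corner determined by $e$. Put

$$
u_l=1/\tau(e_l\Lambda),\qquad U=\sum_lu_lf_l,\qquad V=y\Lambda y^*\succeq0.
$$

For $b\in\mathcal B$ we have $\tau(Vb)=\sum_l\tau(w\,e_l\Lambda y^*bf_l)$. Using $\partial\Lambda=-\Lambda(\partial M)\Lambda$,

$$
\partial(e_l\Lambda y^*bf_l)=\sum_k\Big\{e_l\Lambda e_k\otimes f_k(b-BVb)f_l-e_l\Lambda y^*Bf_k\otimes e_k\Lambda y^*bf_l\Big\}.
$$

The second term is annihilated by $\tau\otimes\tau$, since $f_ke_l=0$. Integration by parts thus gives $\tau(Vb)=\tau\{U^{-1}(b-BVb)\}$.

Let $\bar V$ be the conditional expectation of $V$ onto the bounded measurable matrix functions of $\omega$. The last identity says that $(U+B)\bar V=I$ almost everywhere. Since $0\preceq\bar V\preceq\|V\|I$, we get $U+B\succeq\|V\|^{-1}I$, which holds on all of $\operatorname{supp}\nu$ by continuity. Equivalently, $K_{-1}(u)+\eta I\succ0$ there.

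Also $\alpha_l=\tau(e_lM\Lambda)=\tau(f_lBV)$, so

$$
1-\alpha_l=\int u_l\omega_l\,\big[(K_{-1}(u)+\eta I)^{-1}\big]_{ll}\,d\nu.\tag{5}
$$

We claim that the $u_l$ are bounded below uniformly in $\eta$. They are bounded above, since $u_l\le\|M\|/\alpha_l$. So the functions $\tilde r_l=1/(2+\eta+u_l\omega_l)$ are bounded below. Their sum $\tilde R$ is less than $1$.

The diagonal entry in (5) equals $\tilde r_l+\tilde r_l^2/(1-\tilde R)$, which is comparable to $(1-\tilde R)^{-1}$ for every $l$. By (5), $u_1,u_2,u_3$ are therefore comparable, with constants independent of $\eta$. Finally, $\tilde R<1$ forces $u_l\omega_l>1-\eta$ for some $l$. This proves the claim.

Put $u_l'=u_l+\eta/\kappa$. Then $K_{-1}(u')\succeq K_{-1}(u)+\eta I$, so $u'$ is admissible. By (4) and (5), $1-N_l(u')\le(u_l'/u_l)(1-\alpha_l)$. Letting $\eta\downarrow0$ gives $\Psi\ge0$. ∎

### A.3 Proof of corollaries

#### Proof of Corollary 3.3

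Here $\nu$ is a point mass, so $N_l=\psi_l(r)$.

If $s=\sum_l\sqrt{\alpha_l}<1$, take $r_l=\sqrt{\alpha_l}/(2s)$. Then $R=1/2$ and $\psi_l=4r_l^2>\alpha_l$, so $\Psi>0$.

Conversely, if all $\psi_l(r)\ge0$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_l\sqrt{\psi_l(r)}\Big)^2\le\frac{R(3-4R)}{1-R}=1-\frac{(1-2R)^2}{1-R}\le1.\tag{6}
$$

So $\Psi\ge0$ implies $s\le1$. ∎

#### Proof of Corollary 4.1

Put $r_l^0=1/(2+u_l)$. Then

$$
r_l(u,\omega)=\frac{r_l^0}{1+2(1-2r_l^0)\rho_l\cos\phi}=r_l^0+O(\theta)
$$

uniformly in $u$.

Suppose that $u$ is admissible and $\min_lN_l(u)\ge1/10$. Since $\psi_l\le2r_l$, every $r_l^0\ge1/21$ for small $\theta$. Some index has $r_l^0\le1/3$. For that index, $N_l\ge0$ gives $\int(1-R)^{-1}d\nu\le C$. Hence $r^0$ stays in a fixed compact subset of $\{R<1\}$. On this set,

$$
N_l(u)=\psi_l(r^0)+\theta^2b_l(r^0)+O(|\theta|^3)
$$

with continuous $b_l$, because $\cos\phi$ has mean zero. Write $b_l$ for the value at $\mathbf 1/6$, and $\bar b$ for the average of these three values.

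The choice $r_l^0=1/6+\frac34\theta^2(\bar b-b_l)$ gives $N_l=1/9+\bar b\theta^2+o(\theta^2)$ for every $l$.

Conversely, (6) forces $r^0\to\mathbf 1/6$ along any sequence of near-maximizers. Applying (6) to $\psi_l(r^0)=N_l-b_l\theta^2+o(\theta^2)$ then gives $\min_lN_l\le1/9+\bar b\theta^2+o(\theta^2)$.

To compute $\bar b$, use the identity

$$
\frac13\sum_l\psi_l(r)=\frac19-\frac{(1-2R)^2}{9(1-R)}+\frac{2\sum_l(r_l-R/3)^2}{3(1-R)}.
$$

Substitute $r_l=\frac16-\frac29\theta\gamma_l\cos\phi+O(\theta^2)$ and integrate over $\phi$. This gives $\bar b=-\frac{16}{81}+\frac8{243}\sum_l(\gamma_l-1)^2$. ∎

#### Proof of Corollary 4.2

Let $(\Delta_l)$ be a cancelling family with sum $I$. Put $b=1/(1+\lambda p)$ and $t=b/\sqrt\mu$, so that $t\to\infty$. Consider $\Omega_l'=I+b\mathbf 1\mathbf 1^T+t\Delta_l$.

By Markov's inequality, $\mathcal T(\Omega')=O_P(p)$. Since $0\preceq\Delta_l\preceq I$,

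$$
\mu H(\Omega')\le\sum_l\|\Delta_l\|_F^2+\mu pL^2=O(p),\qquad\sum_l\log\det\Omega_l'\ge p\log(1+t).
$$

By Hadamard's inequality, $Q_\mu(\hat\Omega^\mu)\ge-Lp\log\max_{l,j}\hat\Omega^\mu_{l,jj}$. Comparing with $Q_\mu(\Omega')$ gives

$$
\log\max_{l,j}\hat\Omega^\mu_{l,jj}\ge L^{-1}\log t-O_P(1).\qquad∎
$$
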